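\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\Proj}{\operatorname{Proj}}

\title{\LARGE Learning to Respond: Almost Sure Nash Convergence of Networked Policy Gradient in Episodic Zero-Sum, Harmonic and Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked policy gradient play, each agent's policy depends on the parameters of the other agents. Its known guarantee is stationarity in Markov potential games, where independent learners already converge. We show that when this dependence is itself trained, it produces convergence in games where independent gradient play cycles. Each agent holds a table that maps its beliefs about the others' policies to its own policy. It trains the table by projected policy gradient, without optimism, regularization, or observation of the others' actions. Beliefs travel over a time-varying network. We consider finite games whose reset distribution has full support. For any coupling strength in $(0,1)$ and any initialization, the played policies converge almost surely to the Nash set in every episodic two-agent zero-sum Markov game and every one-shot harmonic or zero-sum polymatrix game. With a running-average critic, they converge in every discounted two-agent zero-sum game that has a unique equilibrium. For coupling below an explicit threshold, they converge to the Nash set in every Markov potential game. For coupling above $1/2$, they converge in the counterexamples of Shapley and Jordan and in all nearby games. In Jordan's game, no smooth nondegenerate independent parametrization makes gradient flow converge globally with bounded parameters.
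\end{abstract}

\section{Introduction}

In policy gradient play, every agent of a Markov game \cite{shapley53} moves its policy along a sampled gradient of its own return. The method is reliable when interests are aligned, as in Markov potential games \cite{leonardos,zhangrenli}. Under conflict it breaks down. Gradient-type dynamics circle the equilibria of zero-sum and harmonic games \cite{mpp,legacci}, and they are repelled from the unique equilibria of the games of Shapley \cite{shapley64} and Jordan \cite{jordan,hmc}.

Ayd\i n and Eksin \cite{ae} proposed \emph{networked policies}, which depend on the parameters of other agents and are implemented through consensus. They proved almost sure convergence to stationarity under a potential assumption, and they observed higher rewards than with independent policies. Their theorem, however, concerns the class of games in which independent learners already converge, and the dependence in their examples is designed by hand. This leaves open the question behind the model: can agents that condition on each other's strategies learn equilibria that independent gradient learners cannot?

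We show that they can, if the dependence is the object being trained. At each state, an agent stores a \emph{response table} with one mixed action for each action profile of the others. It averages the table against a noisy forecast of their current policies. A number $\kappa\in(0,1)$, the coupling strength, sets the accuracy of the forecast. The policy class contains no information about rewards or transitions, and the tables are trained by ordinary projected policy gradient.

For finite games with full-support resets, we prove that the policies actually played converge almost surely to the Nash set in three settings. Theorem~\ref{thm:zs} covers two-agent zero-sum games that are episodic, or that have a unique equilibrium and are learned with a critic. Theorem~\ref{thm:gs} covers general-sum games that admit a \emph{certificate}. These include one-shot harmonic and zero-sum polymatrix games and, for $\kappa>1/2$, the games of Shapley and Jordan. Theorem~\ref{thm:pot} covers Markov potential games for small $\kappa$.

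The mechanism is as follows. An agent that trains a table has no regret against any fixed \emph{response} to the others' policies (Lemma~\ref{lem:regret}). In a zero-sum game, one such response plays an equilibrium strategy and tilts it slightly toward the actions that currently pay more. The tilt earns a square, which cannot cancel over a cycle (Lemma~\ref{lem:cert}). Persistent cycling would therefore create unbounded regret. The agents never compute this response. Its existence is enough.

\subsection{Related Literature and Contributions}

Known remedies for cycling change the update rule. They include unequal time scales for the players \cite{dfg}, optimism or extrapolation \cite{wei,anag,legacci}, regularization \cite{cai}, and negative stepsizes \cite{shugart}. Optimistic methods can serve cooperative and competitive games at once \cite{ding,anag}, and last-iterate results extend to networked separable zero-sum games \cite{ma}. For two-agent zero-sum games, \cite{cai,yzhang} give finite-time last-iterate bounds under bandit feedback without communication. We do not improve those rates. Derivative action and other higher-order filters can stabilize mixed equilibria locally when suitably tuned \cite{shamma,toonsi}, and randomized search converges in generic games \cite{germano}.

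Conditioning on an opponent's mixed strategy appears in Hyper-Q learning \cite{tesauro}, and responding to a simulated opponent appears in program equilibrium \cite{oesterheld}. Gradient play with parameter-dependent policies is studied for symmetric $2\times2$ games in \cite{todorov}, with cooperation as the goal.

Our analysis borrows several ideas. Learning a map and playing its fixed point is the template of \cite{blum,gordon}. With arbitrary continuous test functions, a related template leads to Nash equilibria but requires Brouwer fixed points \cite{kakade}. Our maps are contractions, so consensus computes their fixed points. The closest works are \cite{ahunbay,evi,leme}. The first two show that linear deviations depending on the whole mixed profile refine correlated equilibrium. The third shows that no-swap-regret self-play is near equilibrium in most rounds, for almost all symmetric zero-sum games with symmetric initialization. Our certificates resemble the weak Minty condition \cite{diakonikolas}, and measuring the distance to an unknown stabilizing gain is a classical device of adaptive control \cite{narendra}.

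Our contributions, all for finite games, are the following.

\noindent 1) \textit{Convergence from the Policy Class:} For small $\kappa$, one policy class and one payoff-based gradient rule converge almost surely in episodic two-agent zero-sum, one-shot harmonic, and Markov potential games. We know of no earlier gradient rule that does so without extrapolation or regularization. The limits are Nash equilibria of the underlying game, whereas \cite{ae} obtains stationary parameters.

\noindent 2) \textit{A Separation from Independent Policies:} For $\kappa>1/2$ the same rule converges globally in Jordan's game. Gradient flow with smooth nondegenerate independent policies and bounded parameters cannot (Proposition~\ref{prop:ind}).

\noindent 3) \textit{Unobserved Actions:} The gradient estimator in \cite{ae} needs the joint action, and the case of unobserved actions is left open there. For our policy class, an agent needs only the state, its own action and reward, and its neighbors' beliefs.

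\section{Policy Learning in Markov Games}

\subsection{Notation}
The agents are $\cN=\{1,\dots,N\}$ with $N\ge2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $e_a$ for a unit vector, and $\one$ for the all-ones vector. Agent $i$ has a finite action set $\cA_i$ with uniform distribution $\un_i$. Let $m=\max_i|\cA_i|\ge2$, $M=\max_i|\cA_{-i}|$, and $X=\prod_i\Delta(\cA_i)$. For a tuple $x=(x_i)$, put $|x|=\max_i\|x_i\|_1$. The letters $c$ and $C$ denote positive deterministic constants that do not depend on time and may change between lines.

A \emph{stage game} is a tuple $G=(G_i)$ of functions on $\cA=\prod_i\cA_i$, extended multilinearly to $X$. The payoff vector of agent $i$ is $f_i^G(x)=(G_i(a_i,x_{-i}))_{a_i\in\cA_i}$.

\subsection{Markov Games}
The game has a finite state set $\cS$, rewards $r_i(s,a)$, transitions $\mathcal P(s'|s,a)$, a discount $\gamma\in(0,1)$, and a reset distribution $\rho$. A stationary policy is $\pi=(\pi^s)\in X^{\cS}$. Its value and action-value functions are $V_i^\pi$ and $Q_i^\pi$, and its visitation distribution is $d^\pi(s)=(1-\gamma)\sum_k\gamma^k\mathbb P(s_k=s)$ with $s_0\sim\rho$. These are rational functions of $\pi$ without poles on $X^{\cS}$, so they are Lipschitz.

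A policy $\pi$ is a \emph{Nash equilibrium} (NE) if no agent gains from any unilateral deviation at any initial state. Equivalently, $\pi^s$ is an equilibrium of the stage game $Q^\pi(s,\cdot)$ for every $s$.

A game is \emph{episodic} if it has an absorbing terminal state with zero rewards, and the states can be ordered so that all other transitions move strictly forward. This includes finite-horizon games. We ignore policies at the terminal state. An episodic game with a single nonterminal state is \emph{one-shot}, and we identify it with its stage game.

\begin{definition}[Classes of Games]
A Markov game is a \emph{Markov potential game} if some $\Phi:X^{\cS}\to\mathbb R$ changes by the same amount as $\sum_s\rho(s)V_i^\pi(s)$ whenever a single agent $i$ changes its policy. A stage game is \emph{zero-sum polymatrix} \cite{ccdp} if $G_i(a)=\sum_{j\ne i}A^{ij}(a_i,a_j)$ and $\sum_iG_i=0$. It is \emph{harmonic} \cite{candogan,legacci} if there are weights $\mu_i>0$ and a completely mixed $x^*\in X$ for which
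\begin{equation}\label{eq:H}
H(a):=\sum_i\mu_i\big[G_i(x_i^*,a_{-i})-G_i(a)\big]
\end{equation}
vanishes on $\cA$.
\end{definition}

\subsection{Response Policies}
Fix $\kappa\in(0,1)$. Given $x\in X$, the \emph{forecast} of agent $i$ is the product distribution
\[
c_i(x)=\bigotimes_{j\ne i}\big(\kappa x_j+(1-\kappa)\un_j\big)\in\Delta(\cA_{-i}).
\]
All its entries are positive. A \emph{response table} is a column-stochastic matrix $\theta_i\in\mathbb R^{\cA_i\times\cA_{-i}}$, and its response to $x$ is the mixed action $\theta_ic_i(x)$.

Following Dobrushin \cite{dobrushin}, let the influence $\iota_j(\theta_i)$ be the maximum of $\frac12\|\theta_i(e_b-e_{b'})\|_1$ over $b,b'\in\cA_{-i}$ that differ only in coordinate $j$. Let $\Theta_i$ be the polytope of tables with $\sum_{j\ne i}\iota_j(\theta_i)\le1$, and let $\Theta=\prod_i\Theta_i$. For $N=2$ the influence constraint holds automatically. Every constant table $x_i\one^\top$ belongs to $\Theta_i$.

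\begin{lemma}\label{lem:fix}
For $\theta\in\Theta$ and $x,x'\in X$,
\begin{equation}\label{eq:contr}
\|\theta_ic_i(x)-\theta_ic_i(x')\|_1\le\kappa\max_{j\ne i}\|x_j-x_j'\|_1 .
\end{equation}
The equations $x_i=\theta_ic_i(x)$, $i\in\cN$, have a unique solution $x(\theta)\in X$, and
\begin{equation}\label{eq:lip}
|x(\theta)-x(\theta')|\le\frac{\sqrt m}{1-\kappa}\|\theta-\theta'\| .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:fix}. Each agent has one table $\theta_i^s$ per state, and the joint policy is $\pi(\theta)^s=x(\theta^s)$. This is a networked policy in the sense of \cite{ae}: actions are independent given the state, and each agent's policy depends on everyone's parameters.

\section{Policy Gradient Play with Responsive Agents}

\subsection{Stochastic Policy Gradient Updates}
At iteration $t$, agent $i$ holds its tables $\theta^s_{i,t}\in\Theta_i$ and beliefs $\hat\pi^{i,s}_{j,t}\in\Delta(\cA_j)$ about each $j\ne i$. It computes its policy and adds vanishing exploration:
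\begin{equation}\label{eq:play}
\hat\pi^{i,s}_{i,t}=\theta^s_{i,t}\,c_i(\hat\pi^{i,s}_t),\qquad
\sigma^s_{i,t}=(1-\sqrt{\alpha_t})\,\hat\pi^{i,s}_{i,t}+\sqrt{\alpha_t}\,\un_i .
\end{equation}
Here $\alpha_t$ is the stepsize and $\sigma_t$ is the \emph{played policy}.

We use the random horizons of \cite{kzhang,ae}, drawn independently from a common seed, with $\mathbb P(\cT_1\ge k)=\gamma^k$ and $\mathbb P(\cT_2\ge k)=\gamma^{k/2}$. The agents follow $\sigma_t$ from $s_0\sim\rho$. Let $(s,a)$ be the state and action at step $\cT_1$, and let $s'$ be the next state. Then $s\sim d^{\sigma_t}$. We consider two reward estimators.
\begin{itemize}
\item \emph{Monte Carlo:} $\hat R_i=\sum_{k=0}^{\cT_2}\gamma^{k/2}r_i(s_{\cT_1+k},a_{\cT_1+k})$. Its mean given $(s,a)$ is $Q_i^{\sigma_t}(s,a)$.
\item \emph{Critic:} $\hat R_i=r_i(s,a)+\gamma v_{i,t}(s')$. The critic starts at $v_{i,1}=0$ and changes only at the sampled state, by $v_{i,t+1}(s)=(1-\eta_t)v_{i,t}(s)+\eta_t\hat R_i$.
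\end{itemize}
Both estimators are bounded. The gradient estimate and the update are
\begin{equation}\label{eq:upd}
\hat g^s_{i,t}=\frac{\hat R_i}{\sigma^s_{i,t}(a_i)}\,e_{a_i}\,c_i(\hat\pi^{i,s}_t)^\top,\qquad
\theta^s_{i,t+1}=\Proj_{\Theta_i}\big(\theta^s_{i,t}+\alpha_t\hat g^s_{i,t}\big),
\end{equation}
and the estimate is zero at all other states.

\begin{remark}
Up to the factor $1-\sqrt{\alpha_t}$, the estimate is the usual $\hat R_i\nabla_{\theta_i}\log\sigma^s_{i,t}(a_i)$, with beliefs treated as inputs. Unlike the estimator of \cite{ae}, it does not differentiate through the other agents' responses. This is why their actions need not be observed. With $\kappa=0$ and constant initial tables, \eqref{eq:upd} reduces to independent projected policy gradient.
\end{remark}

\subsection{Beliefs and Consensus}
The agents communicate over a given sequence of undirected graphs, with neighbor sets $\cN_{i,t}$. We apply the consensus rule of \cite{ae} to policies instead of parameters:
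\begin{equation}\label{eq:cons}
\hat\pi^{i}_{j,t+1}=\sum_{l\in\cN_{i,t}\cup\{i\}}w^i_{jl,t}\,\hat\pi^{l}_{j,t},\qquad j\ne i .
\end{equation}

\begin{assumption}\label{as:net}
For some $T_{\mathcal G}$, the union of any $T_{\mathcal G}$ consecutive graphs is connected.
\end{assumption}
\begin{assumption}\label{as:w}
The weights in \eqref{eq:cons} sum to one and are at least some $h\in(0,1)$.
\end{assumption}

A message has $|\cS|\sum_j|\cA_j|$ entries, and one active edge per iteration suffices. An agent's tables have $|\cS||\cA|$ entries, as many as its reward function. The projection acts column by column when $N=2$ and is a convex quadratic program in general.

\subsection{Networked Policy Gradient Play}
Algorithm~\ref{alg} collects the steps. No agent solves the fixed-point equations of Lemma~\ref{lem:fix}. The exchange of beliefs does this implicitly.

\begin{algorithm}[H]
\caption{Networked Policy Gradient Play with Response Tables}\label{alg}
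\begin{algorithmic}[1]
\STATE \textbf{Input:} coupling strength $\kappa$, arbitrary initial tables and beliefs.
\FOR{$t=1,2,\dots$}
\STATE Each agent forms $\sigma_{i,t}$ by \eqref{eq:play}.
\STATE The agents play one episode, and each computes $\hat R_i$.
\STATE Each agent updates its tables by \eqref{eq:upd}, and its critic if it uses one.
\STATE Each agent updates its beliefs by \eqref{eq:cons}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence of Networked Policy Gradient Play to Nash Equilibria}

\begin{assumption}\label{as:rho}
The reset distribution satisfies $\rho_{\min}:=\min_s\rho(s)>0$.
\end{assumption}
\begin{assumption}\label{as:step}
The stepsizes are $\alpha_t=\alpha_1t^{-\beta}$ with $\alpha_1\in(0,1)$ and $\beta\in(2/3,1)$. If a critic is used, $\eta_t=K/(K+t)$ with $K\ge(1-\gamma)^{-2}\rho_{\min}^{-1}$.
\end{assumption}
These give $d^\pi(s)\ge(1-\gamma)\rho_{\min}$, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_t^{3/2}<\infty$. All three theorems below hold for arbitrary initial tables and beliefs.

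\begin{theorem}[Zero-Sum Games]\label{thm:zs}
Let Assumptions~\ref{as:net}--\ref{as:step} hold, and let $N=2$, $r_2=-r_1$, and $\kappa\in(0,1)$.
\begin{itemize}
\item[(i)] If the game is episodic and the Monte Carlo estimator is used, then $\sigma_t$ converges to the set of NE almost surely.
\item[(ii)] If the game has a unique NE $\pi^*$ and the critic estimator is used, then almost surely
\begin{equation}\label{eq:rate}
\sigma_t\to\pi^*\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\|\sigma_t-\pi^*\|^2=o\big(T^{-(1-\beta)}\big).
\end{equation}
\end{itemize}
\end{theorem}

Part (i) allows degenerate games. The hypothesis of part (ii) holds for almost every reward function when the transitions are fixed. Indeed, almost every matrix game has a unique equilibrium, and $r_1=Q^*-\gamma\mathcal P\operatorname{val}(Q^*)$ is a Lipschitz function of the minimax action values $Q^*$.

For general-sum games we isolate the property that drives convergence.

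\begin{definition}[Certificate]\label{def:cert}
Let $G$ be a stage game. For weights $\mu_i>0$ and tables $\vartheta\in\Theta$, put
\[
D(x)=\sum_i\mu_i\big\langle f_i^G(x),\,\vartheta_ic_i(x)-x_i\big\rangle .
\]
The pair $(\mu,\vartheta)$ is a \emph{certificate} if $D\ge0$ on $X$, and $D(x)=0$ implies that each $f_i^G(x)$ is constant on the support of $x_i$. It is a \emph{sharp certificate} if $D(x)\ge c|x-x(\vartheta)|^2$ on $X$ for some $c>0$.
\end{definition}

Thus $D(x)$ is the weighted sum of the gains from switching unilaterally to the responses $\vartheta_i$. Every equilibrium has $D\le0$. Hence, for a sharp certificate, $x(\vartheta)$ is the unique equilibrium, and the pair is indeed a certificate.

\begin{theorem}[General-Sum Games]\label{thm:gs}
Let Assumptions~\ref{as:net}--\ref{as:step} hold, let $\kappa\in(0,1)$, and let the Monte Carlo estimator be used.
\begin{itemize}
\item[(i)] In a one-shot game with a certificate, $\sigma_t$ converges to the set of NE almost surely. For every $\kappa$, this includes all harmonic games and all zero-sum polymatrix games.
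\item[(ii)] Suppose an episodic game has an NE $\pi^*$ such that $Q^{\pi^*}(s,\cdot)$ has a sharp certificate at each nonterminal state. Then \eqref{eq:rate} holds almost surely. For every $\kappa$, zero-sum polymatrix stage games with a unique equilibrium have sharp certificates. For $\kappa>1/2$, so do Shapley's game, Jordan's game, and all stage games sufficiently close to them.
\end{itemize}
\end{theorem}

Weak coupling also preserves convergence when interests are aligned.

\begin{theorem}[Potential Games]\label{thm:pot}
Let Assumptions~\ref{as:net}--\ref{as:step} hold, let the Monte Carlo estimator be used, and let
\[
0<\kappa\le\kappa_0:=(4N^3m^3M)^{-1/2}.
\]
In every Markov potential game, $\sigma_t$ converges to the set of NE almost surely.
\end{theorem}

The proofs are in Appendices~\ref{app:zs}--\ref{app:pot}.

\subsection{Key Intermediate Results}
Assumptions~\ref{as:net}--\ref{as:step} are in force from here on. Write $\pi_t=\pi(\theta_t)$ and $d_t=d^{\pi_t}$, and let $\cF_t$ be the history before episode $t$. In contrast to \cite{ae}, the value that an agent feeds into the network depends on its own beliefs. The contraction \eqref{eq:contr} controls this loop.

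\begin{lemma}[Consensus of Beliefs]\label{lem:belief}
For all $i,j,t$, we have $\|\hat\pi^i_{j,t}-\pi_{j,t}\|\le C\sqrt{\alpha_t}$ and $\|\sigma_t-\pi_t\|\le C\sqrt{\alpha_t}$.
\end{lemma}
\begin{IEEEproof}
Exploration gives $\|\hat g_t\|\le C/\sqrt{\alpha_t}$. Hence $\|\theta_{t+1}-\theta_t\|\le C\sqrt{\alpha_t}$, and \eqref{eq:lip} gives $|\pi^s_{t+1}-\pi^s_t|\le C_1\sqrt{\alpha_t}$ for a constant $C_1$.

Fix $s$. Put $e_t^{ij}=\|\hat\pi^{i,s}_{j,t}-\pi^s_{j,t}\|_1$ and $E_t=\max_{i\ne j}e_t^{ij}$. By \eqref{eq:contr} and \eqref{eq:cons},
\[
e^{jj}_t\le\kappa E_t,\qquad e^{ij}_{t+1}\le\sum_lw^i_{jl,t}e^{lj}_t+C_1\sqrt{\alpha_t}\quad(i\ne j).
\]
Thus every error at time $t+k$ is at most $E_t+kC_1\sqrt{\alpha_t}$.

Fix $j$ and $t$. Let $\mathcal I_0=\{j\}$, and let $\mathcal I_{k+1}$ consist of $\mathcal I_k$ and its neighbors at time $t+k$. We claim that
\[
e^{ij}_{t+k}\le\big(1-(1-\kappa)h^k\big)E_t+kC_1\sqrt{\alpha_t}\qquad(i\in\mathcal I_k).
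\]
For $i=j$ this follows from $e^{jj}_{t+k}\le\kappa E_{t+k}$. For $i\ne j$ it follows by induction, since such an $i\in\mathcal I_{k+1}$ puts weight at least $h$ on a member of $\mathcal I_k$.

Assumption~\ref{as:net} gives $\mathcal I_B=\cN$ for $B=(N-1)T_{\mathcal G}$. Therefore $E_{t+B}\le(1-(1-\kappa)h^B)E_t+BC_1\sqrt{\alpha_t}$. Since $E_t\le2$ and $\alpha_{t+B}/\alpha_t\to1$, we get $E_t\le C\sqrt{\alpha_t}$. The bound on $\sigma_t$ follows from \eqref{eq:play}.
\end{IEEEproof}

Define the \emph{current stage game} $G^s_t$ to be $Q^{\pi_t}(s,\cdot)$ for the Monte Carlo estimator. For the critic estimator, let $G^s_{i,t}(a)=r_i(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)v_{i,t}(s')$. For any stage game $G$, put
\[
F_i^G(\theta)=f_i^G(x(\theta))\,c_i(x(\theta))^\top,\qquad\theta\in\Theta .
\]
This field is Lipschitz by Lemma~\ref{lem:fix}.

\begin{lemma}[Regret Against Responses]\label{lem:regret}
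For every $i$ and $s$, the series
\begin{equation}\label{eq:noise}
\sum_t\alpha_t\big(\hat g^s_{i,t}-d_t(s)F_i^{G_t^s}(\theta_t^s)\big)
\end{equation}
converges almost surely. For fixed $\vartheta_i\in\Theta_i$, the quantity $L_t=\frac12\|\theta^s_{i,t}-\vartheta_i\|^2$ satisfies
\begin{equation}\label{eq:regret}
\alpha_td_t(s)\big\langle f_i^{G^s_t}(\pi_t^s),\,\vartheta_ic_i(\pi^s_t)-\pi^s_{i,t}\big\rangle\le L_t-L_{t+1}+\alpha_t\xi_t+C\alpha_t^{3/2},
\end{equation}
where $\xi_t$ is a martingale difference with $\E[\xi_t^2|\cF_t]\le C/\sqrt{\alpha_t}$. In particular, $\sum_t\alpha_t\xi_t$ converges almost surely.
\end{lemma}
\begin{IEEEproof}
We have $\E[\hat g^s_{i,t}|\cF_t]=d^{\sigma_t}(s)f_i^{G'}(\sigma^s_t)c_i(\hat\pi_t^{i,s})^\top$, where $G'=Q^{\sigma_t}(s,\cdot)$ for Monte Carlo and $G'=G_t^s$ for the critic. By Lemma~\ref{lem:belief}, this is within $C\sqrt{\alpha_t}$ of $d_t(s)F_i^{G^s_t}(\theta^s_t)$. Also,
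\[
\E\big[\|\hat g^s_{i,t}\|^2\,\big|\,\cF_t\big]\le C\sum_{a_i}1/\sigma^s_{i,t}(a_i)\le C/\sqrt{\alpha_t}.
\]
The conditional means and variances of the terms of \eqref{eq:noise} are therefore $O(\alpha_t^{3/2})$, and the series converges.

Projection is nonexpansive, so $L_{t+1}\le L_t+\alpha_t\ell_t$ with
\[
\ell_t=\big\langle\hat g^s_{i,t},\,\theta^s_{i,t}-\vartheta_i\big\rangle+\tfrac12\alpha_t\|\hat g^s_{i,t}\|^2 .
\]
Set $\xi_t=\ell_t-\E[\ell_t|\cF_t]$. The variance bound holds because $|\ell_t|\le C\|\hat g^s_{i,t}\|$. Moreover, $\E[\ell_t|\cF_t]=d_t(s)\langle F_i^{G_t^s}(\theta_t^s),\theta^s_{i,t}-\vartheta_i\rangle+O(\sqrt{\alpha_t})$. Substituting $\theta^s_{i,t}c_i(\pi^s_t)=\pi^s_{i,t}$ gives \eqref{eq:regret}.
\end{IEEEproof}

To pass from sums to individual iterates we use the projected flow
\begin{equation}\label{eq:ode}
\dot y=\Proj_{T(y)}F(y)
\end{equation}
on a polytope $\mathcal Y$, where $T(y)$ is the tangent cone and $F$ is Lipschitz. It has a unique Lipschitz solution from every initial point \cite{dn}. The next lemma is a standard tracking statement, proved in Appendix~\ref{app:track}.

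\begin{lemma}[Tracking]\label{lem:track}
Let $y_{t+1}=\Proj_{\mathcal Y}(y_t+a_tF(y_t)+\varepsilon_t)$, where $0<a_t\to0$ and $\tau_t:=\sum_{k<t}a_k\to\infty$. Put $y(\tau)=y_t$ on $[\tau_t,\tau_{t+1})$. Suppose that
\[
\max\Big\{\Big\|\sum_{k=t}^{t'-1}\varepsilon_k\Big\|:\ \tau_t\le\tau_{t'}\le\tau_t+1\Big\}\to0\qquad(t\to\infty).
\]
If a subsequence $y_{t_k}$ tends to $\bar y$, then $y(\tau_{t_k}+\cdot)$ converges uniformly on $[0,1]$ to the solution of \eqref{eq:ode} from $\bar y$.
\end{lemma}

Let $\theta\in\Theta$ and $x=x(\theta)$, and let $Y_i$ be the projection of $F^G_i(\theta)$ on the tangent cone of $\Theta_i$ at $\theta_i$. The difference $F_i^G(\theta)-Y_i$ is orthogonal to $Y_i$ and lies in the normal cone. Testing it against $e_a\one^\top-\theta_i$, which has norm at most $\sqrt{2M}$, gives
\begin{equation}\label{eq:gap}
\langle f_i^G(x),Y_ic_i(x)\rangle=\|Y_i\|^2,\qquad
\max_af_i^G(x)(a)-\langle f_i^G(x),x_i\rangle\le\sqrt{2M}\,\|Y_i\| .
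\end{equation}
In particular, $x(\theta)$ is an equilibrium of $G$ whenever $\theta$ is a rest point of the flow of $F^G$.

\begin{lemma}[Convergence at One State]\label{lem:stage}
Fix a state $s$ and a stage game $G$ with a certificate, and put $\delta_t=\|G^s_t-G\|_\infty$. The following hold almost surely.
\begin{itemize}
\item[(i)] If $\sum_t\alpha_t\delta_t<\infty$, then $\sum_t\alpha_tD(\pi_t^s)<\infty$ and $\pi^s_t$ converges to the equilibrium set of $G$.
\item[(ii)] If the certificate is sharp, the same conclusions follow from $\sum_t\alpha_t\delta_t^2<\infty$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Apply \eqref{eq:regret} to the tables of the certificate, multiply by $\mu_i$, and sum over $i$ and $t\le T$. The right side is almost surely bounded in $T$. Replacing $G^s_t$ by $G$ on the left yields
\[
\sup_T\sum_{t\le T}\alpha_td_t(s)\Big(D(\pi^s_t)-C\delta_t\max_i\|\vartheta_ic_i(\pi^s_t)-\pi^s_{i,t}\|_1\Big)<\infty .
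\]
In case (i), the maximum is at most $2$. In case (ii), it is at most $2|\pi^s_t-x(\vartheta)|$ by \eqref{eq:contr}, so the subtracted term is at most $\frac12D(\pi_t^s)+C\delta_t^2$. In both cases $\sum_t\alpha_tD(\pi^s_t)<\infty$.

Now use Lemma~\ref{lem:track} with $y_t=\theta^s_t$, $F=F^G$ and $a_t=\alpha_td_t(s)$. The error $\varepsilon_t$ is a term of \eqref{eq:noise} plus $O(\alpha_t\delta_t)$. Its window sums vanish, by the Cauchy--Schwarz inequality in case (ii). Let $\bar\theta$ be a limit point of $\theta^s_t$, and let $\theta(\tau)$ be the flow from $\bar\theta$. The tails of $\sum_ta_tD(\pi_t^s)$ vanish, so $\int_0^1D(x(\theta(\tau)))\,d\tau=0$. Hence, throughout $[0,1]$, each $f_i^G$ is constant on the support of $x_i$.

Consider a time in $(0,1)$ at which $\theta(\cdot)$ is differentiable and satisfies \eqref{eq:ode}. A zero entry of $\theta_i$ is at a minimum, so its derivative is zero. A positive entry in row $a$ forces $x_i(a)>0$, because the forecast is positive. Each column of $\dot\theta_i$ therefore sums to zero and is supported where $f_i^G$ is constant. By \eqref{eq:gap}, $\|\dot\theta_i\|^2=\langle f_i^G,\dot\theta_ic_i\rangle=0$. Thus $\bar\theta$ is a rest point, and $x(\bar\theta)$ is an equilibrium.
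\end{IEEEproof}

It remains to produce certificates. Part (iii) below lets summable errors pass from one state to its predecessors, even in degenerate games.

\begin{lemma}[Existence of Certificates]\label{lem:cert}
Let $\kappa\in(0,1)$.
\begin{itemize}
\item[(i)] Every harmonic or zero-sum polymatrix stage game has a certificate.
\item[(ii)] For a zero-sum polymatrix game with a unique equilibrium, this certificate is sharp.
\item[(iii)] For a two-agent zero-sum game, this certificate satisfies $|G_1(x)-\operatorname{val}(G_1)|\le C\,D(x)$ on $X$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) We first find $\mu$ and $x^*\in X$, with supports $I_i$, such that the function $H$ in \eqref{eq:H} is nonnegative on $\cA$ and positive outside $\prod_iI_i$. For a harmonic game they are given by the definition.

For a zero-sum polymatrix game, take $\mu_i=1$ and $\Psi(y,x)=\sum_iG_i(y_i,x_{-i})$. This function is affine in each argument and vanishes on the diagonal. Evaluating it on the diagonal at $(x+y)/2$ shows that $\Psi(y,x)=-\Psi(x,y)$. Tucker's theorem \cite{tucker} states that a skew-symmetric matrix $\Psi$ has a probability vector $p$ with $p^\top\Psi\ge0$ and $p^\top+p^\top\Psi>0$ entrywise. Apply it to $(\Psi(a',a))_{a',a\in\cA}$, and let $x^*$ be the marginals of $p$. Then $H(a)=\Psi(x^*,a)=(p^\top\Psi)(a)\ge0$. Outside $\prod_iI_i$ we have $p(a)=0$, so $H(a)>0$.

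Let $P_i$ be the orthogonal projection onto the vectors that are supported on $I_i$ and sum to zero. The forecast $c_i(x)$ is the image of $\bigotimes_{j\ne i}x_j$ under the invertible matrix $\bigotimes_{j\ne i}(\kappa I+(1-\kappa)\un_j\one^\top)$. So there is a matrix $\tilde G_i$ with $f^G_i(x)=\tilde G_ic_i(x)$ for all $x\in X$. Define
\[
\vartheta_i=x_i^*\one^\top+\lambda P_i\tilde G_i .
\]
The perturbation has zero column sums and affects only the rows where $x_i^*$ is positive. Hence $\vartheta_i\in\Theta_i$ for small $\lambda>0$. Its response is $x_i^*+\lambda P_if_i^G(x)$, which gives the identity
\begin{equation}\label{eq:square}
D(x)=H(x)+\lambda\sum_i\mu_i\|P_if^G_i(x)\|^2 .
\end{equation}
Let $\nu(x)=\sum_ix_i(\cA_i\setminus I_i)$. Let $\Lambda(x)$ list the entries $x_i(a)$ with $a\notin I_i$, together with the vectors $P_if_i^G(x)$. Since $H(x)\ge c\,\nu(x)$, \eqref{eq:square} gives
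\begin{equation}\label{eq:lower}
D(x)\ge c\big(\nu(x)+\|\Lambda(x)\|^2\big).
\end{equation}
If $D(x)=0$, then $x_i$ is supported on $I_i$ and $f^G_i(x)$ is constant there. This proves (i).

(ii) In any zero-sum polymatrix game, the gain of agent $i$ from deviating to $a_i$ at $x^*$ is $\Psi((a_i,x^*_{-i}),x^*)=-H(a_i,x^*_{-i})$. So $x^*$ is an equilibrium at which actions outside $I_i$ are strictly worse. Consequently $\Lambda(x^*)=0$ and $x(\vartheta)=x^*$.

The map $\Lambda$ extends affinely to the affine hull of $X$. Suppose it vanished at some $x^*+z$ with $z\neq0$. Then $x^*+\epsilon z$ would lie in $X$ and be an equilibrium for small $\epsilon>0$. Under uniqueness, $\Lambda$ is therefore injective. Thus $\|\Lambda(x)\|\ge c|x-x^*|$, and \eqref{eq:lower} gives sharpness.

(iii) Write $G_1(x)=x_1^\top Ax_2$, and subtract a constant from $A$ so that the value is zero. This changes neither $D$ nor $\Lambda$. Let $z$ be the point nearest to $x$ in the zero set of $\Lambda$, taken in the affine hull of $X$. Then $\|x-z\|\le C\|\Lambda(x)\|$.

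The vector $Az_2$ is constant on $I_1$. The constant is $x_1^{*\top}Az_2=0$, because $A^\top x_1^*$ vanishes on $I_2$ and $z_2$ is supported there. Likewise $A^\top z_1$ vanishes on $I_2$, and $z_1^\top Az_2=0$. Hence
\[
x_1^\top Ax_2=(x_1-z_1)^\top A(x_2-z_2)+x_1^\top Az_2+z_1^\top Ax_2=O\big(\|\Lambda(x)\|^2+\nu(x)\big).
\]
The claim follows from \eqref{eq:lower}.
\end{IEEEproof}

An independent learner competes only with constant tables, which corresponds to $\lambda=0$ in \eqref{eq:square}. In a harmonic game this leaves $D\equiv0$, the conservation law behind the cycles. The square in \eqref{eq:square} is what coupling adds.

\section{Examples}

\subsection{Cyclic Matching Games}
Let all agents have $m$ actions, and let $G_i(a)=S_i(a_i,a_{i+1})$ with agent indices taken modulo $N$. Here the $S_i$ are permutation matrices whose product $S_1\cdots S_N$ is an $m$-cycle. Each agent wants to match a relabeling of the next agent's action, and they cannot all succeed. Up to relabeling, $(N,m)=(2,2)$ is matching pennies, $(2,3)$ is Shapley's game, and $(3,2)$ is Jordan's game.

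\begin{proposition}\label{prop:cyc}
If $\cos(2\pi/(Nm))<\kappa<1$, then every stage game sufficiently close to a cyclic matching game has a sharp certificate. For the games of Shapley and Jordan the threshold is $1/2$.
\end{proposition}
\begin{IEEEproof}
Put $\omega=\cos(2\pi/(Nm))\ge0$, and fix $\lambda\in(\omega,\kappa)$. The map $(Uz)_i=S_iz_{i+1}$ permutes the $Nm$ coordinates in a single cycle. It preserves $\mathcal Z=\{z:\one^\top z_i=0\text{ for all }i\}$, which is orthogonal to its fixed vector $\one$. Hence $\langle Uz,z\rangle\le\omega\|z\|^2$ on $\mathcal Z$.

Let $P$ be the orthogonal projection onto $\mathcal Z$, so that $Pf^G(x)=U(x-\un)$. Let $\|G'-G\|_\infty\le\delta$ with $\delta$ small. The implicit function theorem gives $x'=\un+O(\delta)$ with $Pf^{G'}(x')=0$. With $z=x-x'$, we then have $Pf^{G'}(x)=Uz+O(\delta\|z\|)$ on all of $X$.

Let column $b$ of $\vartheta_i$ be
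\[
x_i'+\frac\lambda\kappa S_i\big(e_{b_{i+1}}-\kappa x'_{i+1}-(1-\kappa)\un_{i+1}\big).
\]
Its entries sum to one and are at least $(1-\lambda/\kappa)/m-O(\delta)$. The total influence is $\lambda/\kappa<1$. So $\vartheta_i\in\Theta_i$ for small $\delta$. Its response is $x_i'+\lambda(Uz)_i$, and hence $x(\vartheta)=x'$. With $\mu_i=1$,
\[
D(x)=\big\langle Uz+O(\delta\|z\|),\,\lambda Uz-z\big\rangle\ge\big(\lambda-\omega-O(\delta)\big)\|z\|^2 .
\]
This proves sharpness for small $\delta$.
\end{IEEEproof}

Hart and Mas-Colell \cite{hmc} used a neighborhood of Jordan's game to rule out Nash-convergent uncoupled dynamics whose state is the mixed profile. There is no conflict with Theorem~\ref{thm:gs}, since the tables carry additional state.

\subsection{Coupled versus Independent Policies}
Extra parameters alone do not explain the convergence. Label the actions in Jordan's game $\pm1$, and let $z_i$ be the mean action of agent $i$. Its payoff is $(1+z_iz_{i+1})/2$, where $z_4:=-z_1$. The unique equilibrium is $z=0$.

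\begin{proposition}\label{prop:ind}
Let $z_i=\psi_i(\theta_i)$, where $\psi_i:\mathbb R^{M_i}\to[-1,1]$ is $C^2$ and $\nabla\psi_i\ne0$ wherever $\psi_i=0$. Let each $\theta_i$ follow the gradient flow of agent $i$'s payoff. If some agent starts with payoff above $1/2$ and the parameters remain bounded, then $z(\tau)$ does not converge to $0$.
\end{proposition}
\begin{IEEEproof}
The argument is a global form of the instability used in \cite{jordan,hmc}. We have $\dot z_i=g_iz_{i+1}$ with $g_i=\frac12\|\nabla\psi_i(\theta_i)\|^2$. This system is linear in $z$ and $z(0)\ne0$, so $z$ never vanishes. Suppose $z\to0$. By boundedness and nondegeneracy, each $g_i$ eventually lies between two positive constants, and $\dot g_i\to0$.

For large $\tau$, put $g=(g_1g_2g_3)^{1/3}$ and $\zeta=(z_1,\,g_1z_2/g,\,g_1g_2z_3/g^2)$. Then $\dot\zeta=g\,(\zeta_2,\zeta_3,-\zeta_1)+o(\|\zeta\|)$. The map $\zeta\mapsto(\zeta_2,\zeta_3,-\zeta_1)$ acts as $-1$ on the line through $(1,-1,1)$ and rotates the orthogonal plane by $\pi/3$. Split $\zeta=\zeta_\parallel+\zeta_\perp$ accordingly, and let $q=\|\zeta_\perp\|^2-\frac14\|\zeta_\parallel\|^2$. Eventually
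\[
\dot q=g\|\zeta_\perp\|^2+\tfrac g2\|\zeta_\parallel\|^2+o(\|\zeta\|^2)>0 .
\]
Since $q\to0$, we must have $q<0$ for large $\tau$. Then $\|\zeta_\perp\|<\|\zeta_\parallel\|/\sqrt3$, so one of the vectors $y=\pm(z_1,-z_2,z_3)$ is positive.

This vector satisfies $\dot y_i=-g_iy_{i+1}$ with $y_4=y_1$, so it stays positive backward in time. Hence $z_iz_{i+1}=-y_iy_{i+1}<0$ for every $i$ at time zero. All initial payoffs are below $1/2$, a contradiction.
\end{IEEEproof}

For comparison, take the exact projected flow of the response tables with $\kappa>1/2$. It satisfies $\frac{d}{d\tau}\frac12\|\theta-\vartheta\|^2\le-D(x(\theta))$ for the sharp certificate of Proposition~\ref{prop:cyc}. Since $D(x(\theta(\tau)))$ is Lipschitz and integrable, the policies converge to equilibrium from every initial point.

\section{Conclusions}
Training the dependence of each policy on the other agents' policies gives gradient play a source of damping. Under the assumptions of Theorems~\ref{thm:zs}--\ref{thm:pot}, this yields almost sure convergence of the played policies to Nash equilibria, including in standard counterexamples to independent gradient play.

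The results have limits. They concern finite games with full-support resets, and they do not cover the estimator of \cite{ae} with cross-agent score terms. Our range of $\kappa$ for potential games is disjoint from our range for the games of Shapley and Jordan. The rate in \eqref{eq:rate} bounds the average error, not that of the last iterate. Non-episodic zero-sum games with several equilibria remain open for this rule.

\appendices

\section{Proof of Lemma~\ref{lem:fix}}\label{app:fix}
Change the factors of $c_i(x)$ into those of $c_i(x')$ one at a time. The change in factor $j$ is $\kappa(x_j-x'_j)=\frac\kappa2\|x_j-x_j'\|_1(p-p')$ for some distributions $p$ and $p'$. The response therefore changes by $\frac\kappa2\|x_j-x'_j\|_1$ times an average of differences between columns whose indices differ only in coordinate $j$. This change has $\ell_1$ norm at most $\kappa\,\iota_j(\theta_i)\|x_j-x_j'\|_1$. Summing over $j$ gives \eqref{eq:contr}, and Banach's theorem gives the fixed point. For $x=x(\theta)$ and $x'=x(\theta')$,
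\[
|x-x'|\le\max_i\|(\theta_i-\theta'_i)c_i(x)\|_1+\kappa|x-x'|\le\sqrt m\,\|\theta-\theta'\|+\kappa|x-x'| ,
\]
which proves \eqref{eq:lip}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
Work in the affine hull of $\mathcal Y$, since orthogonal components do not affect the projections. We use the following facts from \cite{di,dn}. The Skorokhod map $\Gamma$, which constrains a path to a polytope by normal reflection, is Lipschitz in the supremum norm. It acts on step paths by successive projections. The solution $\varphi$ of \eqref{eq:ode} from $\bar y$ satisfies $\varphi=\Gamma\big(\bar y+\int_0^\cdot F(\varphi)\big)$.

The path $y^k=y(\tau_{t_k}+\cdot)$ is the image under $\Gamma$ of the step path that starts at $y_{t_k}$ and has jumps $a_tF(y_t)+\varepsilon_t$. On $[0,1]$, that step path is uniformly within $o(1)$ of $\bar y+\int_0^\cdot F(y^k)$. Hence $e_k(\tau)=\sup_{[0,\tau]}\|y^k-\varphi\|$ satisfies $e_k(\tau)\le o(1)+C\int_0^\tau e_k$. Gr\"onwall's inequality gives $e_k(1)\to0$. \hfill$\blacksquare$

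\section{Proof of Theorem~\ref{thm:zs}}\label{app:zs}
Let $V^*$ and $Q^*$ be the minimax value functions of agent~1. The NE are the policies that play an equilibrium of the matrix game $Q^*(s,\cdot)$ at every state \cite{shapley53}. By Lemma~\ref{lem:belief}, it suffices to study $\pi_t$.

\emph{Part (i).} We show by backward induction on the states that $\sum_t\alpha_t|V_1^{\pi_t}(s)-V^*(s)|<\infty$ almost surely. This is trivial at the terminal state. Suppose it holds at all successors of $s$. Then $\delta_t=\|Q_1^{\pi_t}(s,\cdot)-Q^*(s,\cdot)\|_\infty$ satisfies $\sum_t\alpha_t\delta_t<\infty$. By Lemmas~\ref{lem:cert}(i) and \ref{lem:stage}(i), $\pi^s_t$ converges to the equilibrium set of $Q^*(s,\cdot)$, and $\sum_t\alpha_tD(\pi^s_t)<\infty$. Lemma~\ref{lem:cert}(iii) gives
\[
|V_1^{\pi_t}(s)-V^*(s)|\le\delta_t+C\,D(\pi_t^s),
\]
which completes the induction and proves (i).

\emph{Part (ii).} The use of a slowly averaged critic follows \cite{wei}. Both agents see the same transitions, so $v_{2,t}=-v_{1,t}$. Put $\Delta_t=v_{1,t}-V^*$ and $p=\frac34(1-\beta)<\frac14$. We show that $\|\Delta_t\|_\infty=O(t^{-p})$ almost surely.

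Fix $s$ and let $y_t=G^s_{1,t}(\pi^s_t)-V^*(s)$. By Lemma~\ref{lem:belief}, the critic satisfies
\begin{equation}\label{eq:critic}
\Delta_{t+1}(s)=\Delta_t(s)+\eta_td_t(s)\big(y_t-\Delta_t(s)\big)+\eta_t\xi'_t+O(\eta_t\sqrt{\alpha_t}),
\end{equation}
where $\xi_t'$ is a bounded martingale difference.

Apply \eqref{eq:regret} to the constant table given by an optimal strategy in $Q^*(s,\cdot)$. Use agent~2 for the sign $\epsilon=1$ and agent~1 for $\epsilon=-1$. Since $\|G^s_{1,t}-Q^*(s,\cdot)\|_\infty\le\gamma\|\Delta_t\|_\infty$, the inner product in \eqref{eq:regret} is at least $\epsilon y_t-\gamma\|\Delta_t\|_\infty$. Put $a_t=\eta_td_t(s)\in(0,1)$. Combining this bound with \eqref{eq:critic} gives
\begin{align*}
\epsilon\Delta_{t+1}(s)&\le(1-a_t)\,\epsilon\Delta_t(s)+\gamma a_t\|\Delta_t\|_\infty+\zeta_t,\\
\zeta_t&:=\frac{\eta_t}{\alpha_t}(L_t-L_{t+1})+\eta_t(\xi_t+\epsilon\xi'_t)+C\eta_t\sqrt{\alpha_t}.
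\end{align*}

The series $\sum_t(t+1)^p\zeta_t$ converges almost surely, as we check for each of its three parts. The first converges by Dirichlet's test, because $L_t$ is bounded and $(t+1)^p\eta_t/\alpha_t$ eventually decreases to zero. The second is a martingale whose increments have summable variances $O(t^{2p-2+\beta/2})=O(t^{-1/2-\beta})$. The third has summable terms $O(t^{p-1-\beta/2})$.

Let $W_t=t^p\Delta_t$ and $\gamma'=(1+\gamma)/2$. For $t\ge K$, Assumption~\ref{as:step} gives $(1-\gamma)a_t\ge1/(2t)$. Hence $(1+1/t)^p-1\le p/t\le(1-\gamma)a_t/2$, and
\[
\epsilon W_{t+1}(s)\le(1-a_t)\,\epsilon W_t(s)+\gamma'a_t\|W_t\|_\infty+(t+1)^p\zeta_t .
\]
For each pair $(s,\epsilon)$, with its own sequence $\zeta$, define $Z^{s,\epsilon}_t=\epsilon W_t(s)+\sum_{k\ge t}(k+1)^p\zeta_k$. Let $\bar Z_t=\max_{s,\epsilon}Z_t^{s,\epsilon}$. For large $t$ all the tails have absolute value at most $1$. Then $\|W_t\|_\infty\le\bar Z_t+1$, and
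\[
Z^{s,\epsilon}_{t+1}\le(1-a_t)\bar Z_t+a_t(\gamma'\bar Z_t+2)\le\max\{\bar Z_t,\,2/(1-\gamma')\}.
\]
So $W_t$ is bounded, as claimed.

Since $\beta+2p>1$, we obtain $\sum_t\alpha_t\|\Delta_t\|_\infty^2<\infty$. Each $Q^*(s,\cdot)$ has a unique equilibrium, so it has a sharp certificate by Lemma~\ref{lem:cert}(ii). Lemma~\ref{lem:stage}(ii) gives $\pi_t\to\pi^*$ and $\sum_t\alpha_t\|\pi_t-\pi^*\|^2<\infty$. By Lemma~\ref{lem:belief}, both statements hold for $\sigma_t$. Kronecker's lemma gives $\alpha_T\sum_{t\le T}\|\sigma_t-\pi^*\|^2\to0$, which is \eqref{eq:rate}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gs}}
In a one-shot game, $G_t^s$ equals the stage game. Part (i) therefore follows from Lemmas~\ref{lem:belief}, \ref{lem:stage}(i) and \ref{lem:cert}(i).

For part (ii), we show by backward induction that $\sum_t\alpha_t|V_i^{\pi_t}(s)-V_i^{\pi^*}(s)|^2<\infty$ almost surely for all $i$. Suppose this holds at the successors of $s$. Then $\delta_t=\|Q^{\pi_t}(s,\cdot)-Q^{\pi^*}(s,\cdot)\|_\infty$ satisfies $\sum_t\alpha_t\delta_t^2<\infty$. The unique equilibrium of $Q^{\pi^*}(s,\cdot)$ is $\pi^{*s}$. So Lemma~\ref{lem:stage}(ii) gives $\pi^s_t\to\pi^{*s}$ and $\sum_t\alpha_t|\pi^s_t-\pi^{*s}|^2<\infty$. The bound
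\[
|V_i^{\pi_t}(s)-V_i^{\pi^*}(s)|\le\delta_t+C|\pi^s_t-\pi^{*s}|
\]
completes the induction. Then \eqref{eq:rate} follows as in Appendix~\ref{app:zs}. The examples come from Lemma~\ref{lem:cert}(ii) and Proposition~\ref{prop:cyc}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:pot}}\label{app:pot}
By \eqref{eq:noise}, Lemma~\ref{lem:track} applies almost surely to $\theta_t\in\Theta^{\cS}$ with $a_t=\alpha_t$. The limiting flow is $\dot\theta^s_i=d^\pi(s)Y_i^s$, where $\pi=\pi(\theta)$ and $Y^s_i$ is as in \eqref{eq:gap} for the stage game $Q^\pi(s,\cdot)$. Write $f_i^s$ for the corresponding payoff vector, and put $W(\theta)=\Phi(\pi(\theta))$.

\emph{Step 1: The potential increases along the flow.} Changing one agent at a time expresses $\Phi$ as a telescoping sum of values. So $\Phi$ is rational without poles on $X^{\cS}$. The policy gradient formula gives, at almost every time,
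\begin{equation}\label{eq:pg}
\dot W=\frac1{1-\gamma}\sum_sd^\pi(s)\sum_i\langle f^s_i,\dot\pi^s_i\rangle .
\end{equation}
Fix $s$, drop it from the notation, and write $d=d^\pi(s)$. Let $\ell_i(b)=\max_af_i(a)-\langle f_i,\theta_ie_b\rangle\ge0$. We have $\dot\pi_i=d\,Y_ic_i+\theta_i\dot c_i$ and $\one^\top\dot c_i=0$. Hence \eqref{eq:gap} yields
\[
\langle f_i,\dot\pi_i\rangle=d\|Y_i\|^2-\sum_b\dot c_i(b)\ell_i(b),\qquad\sum_bc_i(b)\ell_i(b)\le\sqrt{2M}\,\|Y_i\| .
\]
Every entry of a factor of $c_i$ is at least $(1-\kappa)/m$, and $\|\dot\pi_j\|_\infty\le\frac12\|\dot\pi_j\|_1$. Together with \eqref{eq:lip}, this gives
\[
\frac{|\dot c_i(b)|}{c_i(b)}\le\frac{\kappa Nm}{2(1-\kappa)}|\dot\pi|\le\frac{\kappa Nm^{3/2}}{2(1-\kappa)^2}\,d\,\|Y\| .
\]
Using $\sum_i\|Y_i\|\le\sqrt N\|Y\|$ and $\kappa\le\kappa_0\le1/16$, we conclude that
\[
\sum_i\langle f_i,\dot\pi_i\rangle\ge\Big(1-\frac{\kappa\sqrt{N^3m^3M}}{\sqrt2\,(1-\kappa)^2}\Big)d\|Y\|^2\ge\frac d2\|Y\|^2 .
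\]
By \eqref{eq:pg}, $\dot W\ge\frac12\|\dot\theta\|^2$. So $W$ strictly increases over $[0,1]$ unless the flow starts at a rest point. By \eqref{eq:gap}, the policy at a rest point is an NE.

\emph{Step 2: The potential takes finitely many values on the Nash set.} This set is semialgebraic. It therefore has finitely many components, each connected by piecewise $C^1$ arcs \cite{bcr}. Along such an arc, both $\dot\pi^s_i$ and $-\dot\pi^s_i$ are tangent to the simplex at a maximizer of $\langle f_i^s,\cdot\rangle$. Hence $\langle f^s_i,\dot\pi^s_i\rangle=0$, and $\Phi$ is constant along the arc by the formula in \eqref{eq:pg}.

\emph{Step 3: The iterates converge to the Nash set.} Suppose $W(\theta_t)$ does not converge. Choose $w'<w$ strictly between its lower and upper limits, such that $w$ is not the potential of any NE. There are infinitely many times $t_k$ at which $W(\theta_{t_k})\ge w$ and after which $W(\theta_t)$ stays below $w$ until it falls below $w'$. The increments of $W(\theta_t)$ vanish, so a subsequence of $\theta_{t_k}$ tends to some $\bar\theta$ with $W(\bar\theta)=w$. This point is not a rest point. By Lemma~\ref{lem:track} and Step~1, for large $k$ in the subsequence, $W(\theta_t)$ stays above $w'$ during the next unit of flow time and ends above $w$. This contradicts the choice of $t_k$.

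Hence $W(\theta_t)$ converges. By Lemma~\ref{lem:track}, $W$ is then constant on $[0,1]$ along the flow from any limit point of $\theta_t$. By Step~1, every limit point is a rest point, and its policy is an NE. Lemma~\ref{lem:belief} transfers the conclusion to $\sigma_t$. \hfill$\blacksquare$

\end{document}
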